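# Limits of Model Quality Evaluation from One Record of a Stable LTI System

Claude

*Autonomous unpublished manuscript*

## Abstract

The problem of bounding the unmodeled dynamics of a stable linear time-invariant (LTI) system from one record of length $N$ is considered. The system starts at rest and has $H_\infty$ norm at most one. The noise is white Gaussian with known variance, and the input is chosen in advance with amplitude at most one. A bound must hold with a prescribed confidence over the noise for every such system, but it may ignore the last $K=N^a$ of the first $N$ taps.

We find the smallest value that such a bound can report when the true system is zero. For the best input this value tends to $1-4a^2$ if $0\le a\le 1/2$, and it is of order $\sqrt N/K$ if $1/2<a<1$. For every $a<1$, no single infinite input drives it to zero, and for a typical Bernoulli input it tends to the trivial value one.

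## 1 Introduction

A nominal model is useful in robust control only together with a bound on what it leaves out. Beheshti and Dahleh [2] proposed to obtain this bound from the data. They fit $m$ taps by least squares to a record of length $N$ and convert the output error into a confidence bound on the energy of the remaining taps. The system has bounded gain, but its length and rate of decay are unrestricted. They state that for an i.i.d. input their upper and lower bounds on the unmodeled part meet as $N$ grows. Here we determine how small an upper bound of this kind can be, for any method and any input of bounded amplitude.

The last few taps meet only a few input samples, so we excuse the last $K$ taps from the bound. If the columns of the input matrix were orthogonal, as they are on average for a white input, the energy of the other taps could be measured to within $O(K^{-1/2})$. Any $K\to\infty$ would then be enough.

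A single causal record is far from this ideal. A vanishing bound requires $K\ge N^{1/2-o(1)}$, and below this threshold the optimal bound has an exact limit. The reason is a conflict created by Jensen's formula. An input that is too weak hides systems in the noise. An input that is too strong has zeros in the unit disk, and these zeros hide all-pass systems.

Time-domain validation of $H_\infty$ uncertainty is studied in [13], and input design in the presence of unmodeled dynamics in [16]. Finite-sample guarantees are available under decay assumptions [9] and with probability taken over a random input [5], [14]. Tu et al. [15] derive design lower bounds from the diagonal of the information matrix. They attain them within a constant by restarting the system many times, which makes that matrix diagonal. Our bounds measure the cost of having only one record, which the diagonal does not reveal. We know of no earlier determination of this cost.

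Several of our tools are borrowed. The mixture argument for confidence bounds is standard [1], [10], [11]. The link between the zeros of a symbol and small singular values of Toeplitz matrices is classical [3]; see [12] for random rectangular matrices. The perturbation in Lemma 2 is a variant of the Frostman shift [8]. Our optimal input uses a Hardy martingale [7], transferred to the circle by separating frequency scales as in [4].

## 2 Problem Statement

We use the setting of [2], with indices starting at zero:
$$y_k=\sum_{i=0}^k h_iu_{k-i}+w_k,\qquad 0\le k<N .$$
The $w_k$ are independent $\mathcal N(0,\sigma^2)$ variables, with $\sigma>0$ fixed and known. The real input satisfies $|u_k|\le1$. It may depend on $N$ and $K$, but not on the noise. The system belongs to the set $\mathcal H$ of real causal systems with $\|h\|_\infty\le1$, where $\|\cdot\|_\infty$ is the maximum modulus of the frequency response.

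Let $m=m(N)\le N/2$ be any model order, and let $K=K(N)\ge1$ satisfy $\log K/\log N\to a\in[0,1)$. The unmodeled energy is
$$D(h)=\sum_{m\le k<N-K}h_k^2 .$$
The squared impulse response error of any $m$-tap estimate is at least $D(h)$. Our lower bounds therefore also apply to upper bounds on that error.

**Model Quality Evaluation.** Fix $\alpha\in(0,1/2)$. A statistic $U$, possibly randomized, is *valid* for the input $u$ if
$$\Pr\nolimits_h(D(h)\le U)\ge1-\alpha\quad\text{for all }h\in\mathcal H .$$
As in Theorem 1 of [2], the input is given and the probability is over the noise. The *floor* $\rho(u)$ is the infimum of the numbers $r$ for which some valid $U$ has $\Pr_0(U\le r)\ge1-\alpha$. The trivial bound $U=1$ gives $\rho(u)\le1$. We prove
$$\inf_u\rho(u)\to1-4a^2\quad(0\le a\le\tfrac12),\qquad \inf_u\rho(u)\asymp\frac{\sqrt N}{K}\quad(\tfrac12<a<1).\tag{1}$$

In the lower bounds we may take $m=0$. Indeed, delaying a system by $m$ taps only puts $m$ samples of pure noise before a record of length $N-m\ge N/2$. The choice of the zero system is also a normalization. At an $m$-tap system $h^0\in\mathcal H$ the lower bounds hold with the factor $(1-\|h^0\|_\infty)^2$, as one sees by adding $h^0$ to scaled copies of the systems constructed below.

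**Notation.** A sequence is identified with its generating function. Integrals and the measure $|\cdot|$ on the unit circle are normalized, $\|\cdot\|$ is the $L^2$ norm, and $\Pi_W$ keeps the coefficients with indices in $W$. Put
$$P(z)=\sum_{k<N}u_kz^k,\qquad Th=\Pi_{[0,N)}(Ph).$$

Let $f^{[t]}$ be the Poisson mean of $f$, whose $k$th coefficient is that of $f$ times $e^{-|k|/t}$. For analytic $f$ this is $f(e^{-1/t}z)$. Define
$$G_t=\log^+|P^{[t]}|^2,\qquad I(t)=\int G_t .$$
For $t\ge2$ the amplitude constraint gives
$$0\le G_t\le2\log N,\qquad \int e^{G_t}\le2t,\qquad I(t)\le\log 2t.\tag{2}$$
By subharmonicity, $I$ is nondecreasing.

Throughout, $N$ is large. Constants $c,C$ may depend on $\sigma$, $\alpha$, $a$ and other fixed parameters, but not on $N$, $u$ or $h$. A function is *negligible* if it is uniformly $O(N^{-k})$ for every $k$. We use the fact that a trigonometric polynomial of degree $d$ is bounded by twice its maximum on a grid of $Cd$ points.

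## 3 Systems Hidden from the Output

### 3.1 Output Distribution

Let $h=\sum_i\xi_ih^{(i)}$ be a finite sum, where the $\xi_i$ are independent random signs or independent standard Gaussians. Let $\Gamma$ be the Gram matrix of the outputs $Th^{(i)}$, and put $\delta=(1-2\alpha)/3$.

**Lemma 1.** *Suppose $\|\Gamma\|_F\le\delta\sigma^2$, and suppose that with probability at least $1-\delta$ both $h\in\mathcal H$ and $D(h)>r$. Then $\rho(u)\ge r$.*

*Proof.* Let $\xi'$ be an independent copy of $\xi$. The $\chi^2$ divergence of the law of $y$ from pure noise satisfies
$$1+\chi^2=\mathbb E\,e^{\xi^T\Gamma\xi'/\sigma^2}\le\det(\mathrm{Id}-\Gamma^2/\sigma^4)^{-1/2}\le e^{\delta^2}.$$
The first inequality is an equality for Gaussians, and it follows for signs from $\cosh x\le e^{x^2/2}$. The total variation distance is thus at most $\delta$. A valid $U$ exceeds $r$ with probability at least $1-\alpha-\delta$ under the mixture. Under pure noise it does so with probability at least $1-\alpha-2\delta>\alpha$. ∎

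### 3.2 Zeros of the Input

Fix $b\in(a,1)$ and put $n=\lceil N^b\rceil$. For $2\le t\le n/\log N$ define $t_1,t_2\in[t,2t]$ by
$$\frac1{t_1}=\frac1t-\frac1n,\qquad \frac1{t_2}=\frac1t-\frac{\log^2N}{N}.$$
Subharmonicity gives
$$G_t\le G_n^{[t_1]}.\tag{3}$$

The next lemma produces a nearly all-pass system whose output is small. Any gap in (3) forces its Blaschke product to be small inside the disk.

**Lemma 2.** *For every $E\in[1,N]$ there are a polynomial $A\in\mathcal H$ and a finite Blaschke product $B$ with real coefficients such that:*

1. *$\|A-z^N\bar B\|\le N^{-c}$.*
2. *$\|T(Ag)\|\le2\sqrt E\,\|g\|$ for every polynomial $g$.*
3. *For each $t$ as above there is a function $\eta\ge0$ with $\int\eta\le C$ and*
$$\log|B^{[t_2]}|^2\le G_t-\big(\max(G_n,\log E)\big)^{[t_1]}+\eta.\tag{4}$$

*Proof.* For complex numbers $p$ and $q\ne0$,
$$\int_0^1\Big|\log|p+\gamma q|-\log\max(|p|,|q|)\Big|\,d\gamma\le C.$$
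This is clear if $|p|\ge2|q|$. Otherwise use $|\gamma+\mathrm{Re}(p/q)|\le|p+\gamma q|/|q|\le3$. Hence for some $\gamma\in[0,1]$ the polynomial $Q=P+\gamma\sqrt E z^n$ satisfies
$$\int\Big|\log|Q^{[n]}|^2-\max(G_n,\log E)\Big|\le C.\tag{5}$$

Let $\zeta_1,\dots,\zeta_d$ be the zeros of $Q$ in $|z|<e^{-1/n}$. Jensen's formula gives
$$d/n\le\int\log|Q|-\int\log|Q^{[n]}|\le C\log N.$$
Put $R=e^{-\log^2N/N}$, and let $B=\sum\beta_kz^k$ be the real Blaschke product with zeros $\zeta_i/R$. Define
$$A=(1-1/N)\sum_{k\le N}\beta_kR^kz^{N-k}.$$
Since $|\beta_k|\le1$, this differs negligibly from $(1-1/N)z^NB(R/z)$ on the circle, so $A\in\mathcal H$. The area formula $\sum k\beta_k^2=d$ gives
$$\sum\beta_k^2(1-R^k)^2\le(1-R)d\le CN^{b-1}\log^3N,$$
which proves the first claim.

The function $Q(z)B(R/z)=Q(z)/B(z/R)$ is a polynomial. Thus $Qz^NB(R/z)g$ has no coefficient of index less than $N$. Since $|P-Q|\le\sqrt E$ and $|B(R/z)|\le1$ on the circle, the second claim follows.

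Finally, apply the Poisson–Jensen formula to $Q$ in the disk of radius $e^{-1/n}$. The Green function of this disk is at most that of the disk of radius $R$. On $|z|=e^{-1/t}$ we therefore obtain
$$\log|B^{[t_2]}|^2\le\log|Q^{[t]}|^2-\big(\log|Q^{[n]}|^2\big)^{[t_1]}.$$
We have $|Q^{[t]}|\le|P^{[t]}|+1$ because $t\le n/\log N$. Together with (5) this gives (4). ∎

## 4 Lower Bounds on the Floor

### 4.1 Step One: Frequencies That Cannot Be Checked

Fix $a<x_1<\dots<x_J<b$ and $\varepsilon>0$. Put
$$X=G_n/\log N,\qquad Y_j=(x_j/2-X)^+ .$$
The function $X$ is the input level on a logarithmic scale. At time scale $N^{x_j}$, a frequency band fails if its mean level exceeds $x_j$, or if a noticeable part of it lies below $x_j/2$. The next lemma makes this precise.

**Lemma 3.** *There are nested partitions of the circle into arcs, with averaging operators $\mathcal E_1,\dots,\mathcal E_J$, that have the following property. Let $\Omega_j$ be the set where*
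$$\mathcal E_iX\le x_i+\varepsilon\quad\text{and}\quad\mathcal E_iY_i\le\varepsilon\qquad\text{for all }i\le j.$$
*Then $\rho(u)\ge1-|\Omega_J|-o(1)$, uniformly in $u$.*

*Proof.* **The partitions.** Let $\lambda$ be the least power of two above $\log N$, and let $\nu_*$ be the least power of two above $N^{x_j}$. For $\nu=\nu_*\lambda^{4i}$ with $1\le i\le\sqrt{\log N}$, the bands $\nu/\lambda\le|k|<\lambda^3\nu$ are disjoint. Since $X$ and $Y_j$ are bounded by 2, their Fourier energy is $o(1)$ in one of these bands. Call the corresponding value $\nu_j$. Then $\lambda^4N^{x_j}\le\nu_j\le N^{x_j+o(1)}$. The $j$th partition consists of the $2\nu_j$ equal arcs with endpoints at the multiples of $\pi/\nu_j$.

Let $F_j$ be the Fejér kernel of degree $\lambda\nu_j$. A step function $s$ on the $j$th partition satisfies $\|s(\cdot+\theta)-s\|^2\le C\nu_j|\theta|\,\|s\|^2$. Consequently
$$\|F_j*s-s\|=o(1)\|s\|.\tag{6}$$
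Take $t=\lambda^2\nu_j$. Then
$$\|\mathcal E_jf-f^{[t_1]}\|=o(1)\qquad\text{for }f=X,\ Y_j.\tag{7}$$
To see this, split $f$ by frequency. Both operators change the part below $\nu_j/\lambda$ by $o(1)$; for $\mathcal E_j$ this is Poincaré's inequality. Both reduce the part above $\lambda^3\nu_j$ to $o(1)$; for $\mathcal E_j$ this follows from (6) by duality. The remaining part has norm $o(1)$.

**The failed bands.** Let $\Omega_0$ be the circle and put $\Lambda_j=\Omega_{j-1}\setminus\Omega_j$. Obtain $A_j,B_j$ from Lemma 2 with $E_j=N^{x_j/2}$. Note that $\max(G_n,\log E_j)=(X+Y_j)\log N$.

By (2) and Markov's inequality, $G_t/\log N\le x_j+\varepsilon/4$ outside a set of measure $o(1)$. Combine this with (3), (4) and (7). Outside a set of measure $o(1)$,
$$\frac{\log|B_j^{[t_2]}|^2}{\log N}\le\min\big(0,\ x_j+\varepsilon/4-\mathcal E_jX\big)-\mathcal E_jY_j+\varepsilon/4.$$
On $\Lambda_j$ the right side is at most $-\varepsilon/2$. Since $|B_j^{[t_2]}|\le1$, we get
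$$\|B_j^{[t_2]}1_{\Lambda_j}\|=o(1).\tag{8}$$

**The hidden system.** The sets $\Lambda_j$ are symmetric under conjugation. Give an independent random sign to each pair of conjugate arcs of the $j$th partition in $\Lambda_j$. Let $s_j$ be the resulting step function, equal to zero off $\Lambda_j$. With $a_j=F_j*1_{\Lambda_j}$, define
$$g_j=z^{2\lambda\nu_j}(F_j*s_j)\prod_{i<j}(1-a_i),\qquad h=\sum_jA_jg_j .$$
Each $g_j$ is a real polynomial of degree at most $4\lambda\nu_j$. Moreover
$$|h|\le\sum_ja_j\prod_{i<j}(1-a_i)\le1,$$
so $h\in\mathcal H$.

The linear map from the signs of stage $j$ to $T(A_jg_j)$ has rank at most $\nu_j$ and norm at most $2\sqrt{E_j/\nu_j}$. Hence
$$\|\Gamma\|_F\le\sum_j4E_j/\sqrt{\nu_j}=o(1).$$
By (6) and the disjointness of the $\Lambda_j$, we have $g_j=z^{2\lambda\nu_j}s_j+o(1)$ in $L^2$, uniformly in the signs. Lemma 2 then gives $\|h\|^2=1-|\Omega_J|+o(1)$.

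It remains to show that this energy lies before tap $N-K$. Let $\tilde g_j$ be the polynomial $z^{4\lambda\nu_j}\bar g_j$. Since $K\le\nu_j$,
$$\|\Pi_{[N-K,\infty)}(z^N\bar B_jg_j)\|\le\|\Pi_{[0,5\lambda\nu_j]}(B_j\tilde g_j)\|\le e^{5/\lambda}\|B_j^{[t_2]}\tilde g_j^{[t_2]}\|.$$
Now $\|\tilde g_j^{[t_2]}-\tilde g_j\|\le4/\lambda$, and $|\tilde g_j|=1_{\Lambda_j}+o(1)$ in $L^2$. By (8) the right side is $o(1)$. Thus $D(h)=1-|\Omega_J|+o(1)$ for all signs, and Lemma 1 applies. ∎

### 4.2 Step Two: Measure of the Remaining Frequencies

Let $a<1/2$, and choose the grid with $x_{J-1}=1/2$. Put
$$p_j=|\Omega_j|,\qquad q_j=\int_{\Omega_j}(X-x_j/2).$$
The definition of $\Omega_j$ gives $\int_{\Omega_j}Y_j\le\varepsilon$ and
$$-\varepsilon\le q_j\le p_jx_j/2+\varepsilon.\tag{9}$$
Removing a subset of $\Omega_j$ can raise the integral of $X-x_j/2$ by at most $\int_{\Omega_j}Y_j$. Therefore
$$q_{j+1}+p_{j+1}(x_{j+1}-x_j)/2\le q_j+\varepsilon.\tag{10}$$

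The upper bound in (9), taken at $j+1$, turns (10) into
$$q_{j+1}(2-x_j/x_{j+1})\le q_j+2\varepsilon.$$
Iterate this up to $q_{J-1}$. At the last step use (10) with $q_J\ge-\varepsilon$. The result is
$$p_J\le\frac{2}{x_J-1/2}\left(\frac{x_1}{2}\prod_{j=1}^{J-2}\Big(2-\frac{x_j}{x_{j+1}}\Big)^{-1}+2J\varepsilon\right).$$

Insert this in Lemma 3, and let $N\to\infty$ and then $\varepsilon\to0$. As the grid on $[x_1,1/2]$ is refined, the product tends to $2x_1$. Finally let $x_1\to a$ and $x_J,b\to1$. We obtain
$$\liminf_{N\to\infty}\ \inf_u\rho(u)\ge1-4a^2.\tag{11}$$

### 4.3 Step Three: Longer Guard Intervals

For $a>1/2$ we must control the input level to within an additive constant. The following lemma holds for all $a<1$.

**Lemma 4.** *There is a constant $C_1$ such that, if $\Delta=I(n)-I(100K)\ge C_1$, then $\rho(u)\ge c\Delta/\log N$.*

*Proof.* Use Lemma 2 with $E=1$ and $t=100K$. The function $\varphi=G_n^{[t_1]}-G_t-\eta$ is at most $2\log N$, and its integral is at least $\Delta-C$. For large $C_1$, the set $\{\varphi\ge2\}$ therefore has measure at least $\Delta/(4\log N)$. On this set $|B^{[t_2]}|\le1/e$, by (4).

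Let $V$ be the de la Vallée Poussin mean of $B$ that preserves the coefficients up to $K$. It has degree at most $2K$ and $\|V\|_\infty\le3$. Bernstein's inequality gives $|V-V^{[t_2]}|\le6K/t_2\le0.06$. Thus $W=B-V$ satisfies $|W-W^{[t_2]}|\ge1/2$ on the above set, and
$$\|\Pi_{(K,\infty)}B\|^2\ge\|W\|^2\ge\|W-W^{[t_2]}\|^2\ge\frac{\Delta}{16\log N}.$$
By Lemma 2, $D(A)\ge\Delta/(20\log N)$ and $\|TA\|\le2$. Apply Lemma 1 to $h=\pm\kappa A$ with a small constant $\kappa$. ∎

Now let $1/2<a<1$ and choose $b>\max(a,3/2-a)$. If $\Delta\ge C_1$, Lemma 4 already gives $\rho(u)\ge\sqrt N/K$. Otherwise (2) gives $I(n)\le\log K+C$, which we now assume.

Write $T_f$ for the $N\times N$ lower triangular Toeplitz matrix of $f$. Let $O$ be the outer function with $|O|^2=e^{G_n}$, and let $Z=\mathrm{diag}(e^{-k/n})_{0\le k<N}$. Then
$$T=Z^{-1}\,T_{P^{[n]}/O}\,T_O\,Z .$$
The second factor is a contraction. The singular values of $T_O$ are at least one, because $\|1/O\|_\infty\le1$, and their product is $e^{NI(n)/2}$.

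Let $\mu_1\ge\dots\ge\mu_N$ be the eigenvalues of $T^TT$. By Horn's inequality, the product of the $k$ largest singular values of a matrix is submultiplicative. For $k=N-n$ the factors $Z^{-1}$ and $Z$ together contribute $e^{N-n}$. Since $nI(n)=o(N)$, we get
$$\prod_{i\le N-n}\mu_i\le e^{2(N-n)+NI(n)}\le(CK)^{N-n}.\tag{12}$$

Put $\mu_*=\sqrt N\log^2N$. We claim that
$$\sum_{i\le N-K}\frac1{\mu_i+\mu_*}\ge\frac{cN}{K}.\tag{13}$$
If $\mu_{N-n}\ge\mu_*$, this follows from (12) and the arithmetic–geometric mean inequality. Otherwise the indices $N-n<i\le N-K$ contribute at least $(n-K)/(2\mu_*)$. This exceeds $N/K$ because $b-1/2>1-a$.

Let $h\in\mathbb R^N$ be centered Gaussian with covariance
$$\Sigma=\delta\sigma^2N^{-1/2}(T^TT+\mu_*\mathrm{Id})^{-1}.$$
Then $\|\Gamma\|_F=\|T\Sigma T^T\|_F\le\delta\sigma^2$ and $\|\Sigma\|\le C/(N\log^2N)$. Each value $h(e^{i\theta})$ has variance at most $C/\log^2N$. A union bound over a grid shows that $h\in\mathcal H$ with probability $1-o(1)$.

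The mean of $D(h)$ is at least the sum of the $N-K$ smallest eigenvalues of $\Sigma$. By (13) it is at least $c\sqrt N/K$. The variance of $D(h)$ is at most $2\|\Sigma\|\,\mathbb ED(h)=o((\mathbb ED(h))^2)$. Lemma 1 therefore applies with $r=\frac12\mathbb ED(h)$. Together with (11), this proves the following theorem.

**Theorem 1.** *In the setting of Section 2, uniformly over all inputs with $|u_k|\le1$,*
$$\rho(u)\ge1-4a^2-o(1)\quad(0\le a\le\tfrac12),\qquad \rho(u)\ge c\,\frac{\sqrt N}{K}\quad(\tfrac12<a<1).$$

## 5 Input Design

We now construct inputs that attain these bounds. Both designs use the following elementary fact. Let $v\in\mathbb R^d$ be Gaussian with mean $\mu$ and known covariance $S$. Then $\|v\|^2-\mathrm{tr}\,S$ is an unbiased estimate of $\|\mu\|^2$, and
$$\mathrm{var}\big(\|v\|^2-\mathrm{tr}\,S\big)\le4\|S\|\,\|\mu\|^2+2d\,\|S\|^2.\tag{14}$$

### 5.1 A Short Chirp for $a>1/2$

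Let $\nu=\lfloor K/5\rfloor$ and $\psi(\theta)=\nu(2\theta+\theta|\theta|/\pi)$ for $|\theta|\le\pi$. Both $e^{i\psi}$ and $\psi'$ are continuous on the circle, with $2\nu\le\psi'\le4\nu$. On each half of the circle $\psi''=\pm2\nu/\pi$.

The Fourier coefficients of $e^{i\psi}$ are real. They are $O(\nu^{-1/2})$ by van der Corput's second derivative test. Suppose $k$ lies at distance $d\ge\nu$ from $[2\nu,4\nu]$. Integrate by parts twice; the first boundary terms cancel. This bounds the $k$th coefficient by $C(\nu d^{-3}+\nu^2d^{-4})$. Consequently
$$p=\Pi_{[\nu,5\nu]}e^{i\psi}\quad\text{satisfies}\quad\|p-e^{i\psi}\|_\infty\le C/K.$$

Take $P=c\sqrt K\,p$, with $c$ small enough that $|u_k|\le1$. The vector
$$v=(c\sqrt K)^{-1}\Pi_{[m,N-K)}(\bar p\,y)$$
uses only observed samples. Its mean $\Pi_{[m,N-K)}(|p|^2h)$ is within $C/K$ of $\Pi_{[m,N-K)}h$, and its covariance $S$ has norm at most $C/K$. By (14) and Chebyshev's inequality, $\hat D=\|v\|^2-\mathrm{tr}\,S$ satisfies
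$$\Pr\nolimits_h\big(|\hat D-D(h)|\le C\sqrt N/K\big)\ge1-\alpha\qquad\text{for all }h\in\mathcal H.\tag{15}$$
Hence $U=\hat D+C\sqrt N/K$ is valid, and $\rho(u)\le2C\sqrt N/K$.

### 5.2 A Martingale Input for $0<a<1/2$

Equality in Section 4.2 suggests the design. At each time scale we lower a few frequency bands to the weakest usable level. In exchange we raise the others to the highest level that the amplitude constraint allows.

**The levels.** Choose $0<x_0<\dots<x_J<1$ with $x_0<a$, $x_J>1/2$ and $x_j<2x_{j-1}$. For a small $\varepsilon>0$ put
$$l_j=\frac{x_j}2+2\varepsilon,\qquad\pi_j=\frac{x_{j-1}-l_j}{x_j-l_j}\quad(1\le j\le J),\qquad l_{J+1}=x_J.$$
We take $\varepsilon$ small enough that $\pi_j>\varepsilon$, $l_j<x_{j-1}$, $x_0+\varepsilon<a$ and $1/2+\varepsilon<x_J<1-\varepsilon$.

Let $\mathcal A_j$ be the open arc centered at 1 with measure $\pi_j$. Let $\chi_j$ be a smooth even function with values in $[0,1]$ and compact support in $\mathcal A_j$, equal to one on an arc $\mathcal A_j'$ of measure $\pi_j-\varepsilon$.

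Define a step function of $(\omega_1,\dots,\omega_J)$ on the torus as follows. It equals $l_j$ if $j$ is the first index with $\omega_j\notin\mathcal A_j$, and it equals $x_J$ if there is no such index. Since $\pi_jx_j+(1-\pi_j)l_j=x_{j-1}$, its mean is $x_0$, and its conditional mean given $\omega_1,\dots,\omega_j$ is at most $x_j$. On $\mathcal A_1\times\dots\times\mathcal A_j$ it is at least $l_{j+1}$.

Let $L\ge0$ be a Fejér mean of this function in all variables, of large fixed order. Its conditional means $L_j$ satisfy $L_0=x_0$ and $L_j\le x_j$. For $0\le j\le J$,
$$L\ge l_{j+1}-\varepsilon\quad\text{wherever }\chi_1(\omega_1)\cdots\chi_j(\omega_j)\ne0.\tag{16}$$

Write $L_j-L_{j-1}=\mathrm{Re}\,f_j$, where $f_j(\omega_1,\dots,\omega_j)$ is a trigonometric polynomial with real coefficients and only positive powers of $\omega_j$. With one more variable $\omega_0$, set
$$\Phi_{-1}=0,\qquad\Phi_j=\omega_0\,N^{(x_0+f_1+\dots+f_j)/2}\quad(0\le j\le J).$$
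Then $|\Phi_j|^2=N^{L_j}\le N^{x_j}$. As a function of $\omega_j$, the difference $\Phi_j-\Phi_{j-1}$ has mean zero and Lipschitz constant at most $CN^{x_j/2}\log N$.

**The amplitude.** Put $n_j=\lceil N^{x_j}\rceil$ and $d_j=n_j\lceil\log^4N\rceil$. For $0\le j\le J$ substitute $\omega_j=v_j(\theta)$, where
$$v_j(\theta)=e^{i(d_j\theta+\phi_j(\theta))},\qquad\phi_j(\theta)=\frac{\log N}{\sqrt{n_j}}\sum_{k=1}^{n_j}\xi_{jk}\sin k\theta,$$
and the $\xi_{jk}$ are independent standard Gaussians.

Condition on $\phi_0,\dots,\phi_{j-1}$. Each Fourier coefficient of $(\Phi_j-\Phi_{j-1})\circ v$ is a function of $(\xi_{jk})_k$ with Lipschitz constant at most $C\log^2N$.

Its mean is $O(1)$. Indeed, if $|\sin\theta|\ge2/n_j$, then $\phi_j(\theta)$ has variance at least $\frac14\log^2N$. The density of $v_j(\theta)$ then differs negligibly from the uniform density. The remaining values of $\theta$ contribute $O(N^{x_j/2}/n_j)$.

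By Gaussian concentration, each coefficient is $O(\log^3N)$ except with probability $Ce^{-c\log^2N}$. A union bound lets us fix a realization for which
$$\|\phi_j\|_\infty\le\log^2N\ \text{ for all }j,\qquad|(\Phi_J\circ v)_k|\le C\log^3N\ \text{ for }0\le k<N.\tag{17}$$
From now on the construction is deterministic.

**Causality.** Consider a monomial $v_0^{k_0}\cdots v_j^{k_j}$ with $\kappa=\max_i|k_i|\ge1$. Replace $\exp(i\sum k_i\phi_i)$ by its Taylor polynomial of order $\kappa\lceil\log^3N\rceil$. By (17) the error is at most $e^{-\log^3N}$. The resulting approximation of the monomial has real coefficients, and its frequencies lie within $\kappa n_j\lceil\log^3N\rceil$ of $\sum k_id_i$. For fixed exponents with $k_j>0$, all these frequencies are positive. There are three consequences.

- Up to negligible errors, $v_0$ is a real polynomial $p(z)$ of degree at most $2d_0$, and $\sum_jf_j\circ v$ is a real polynomial $f(z)$.
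- Every fixed nonconstant monomial has integral $o(1)$. By Weyl's criterion, the set $\Omega=\{\theta:v_j(\theta)\in\mathcal A_j',\ 1\le j\le J\}$ satisfies $|\Omega|\to\prod_j(\pi_j-\varepsilon)$.
- Put $\tau_j=\lceil N^{x_j+\varepsilon}\rceil$. The function $\prod_{1\le i\le j}\chi_i(v_i)$ differs negligibly from a trigonometric polynomial $M_j$ with real coefficients and degree $o(\tau_j)$. To see this, first truncate the Fourier series of the smooth functions $\chi_i$ at order $N^{\varepsilon/2}$. We take $M_0=1$.

Let $V=N^{(x_0+f)/2}$. Both $V$ and $1/V$ are entire, and hence causal. **The input consists of the first $N$ coefficients of $pV/\log^4N$.** Since $pV$ differs negligibly from $\Phi_J\circ v$, (17) gives $|u_k|\le1$.

**The bound.** Put $\tau_{J+1}=N$, and for $0\le j\le J$ define
$$\Psi_j=(\log^4N)\,M_j\,\bar p/V,\qquad W_j=[N-2\tau_{j+1},\,N-\tau_j).$$
The filter $\Psi_j$ looks ahead by at most $\tau_j$ samples. With $y_k=0$ for $k<0$, the vector $\Pi_{W_j}(\Psi_jy)$ is therefore computable from the record. Its mean is $\Pi_{W_j}(M_j|p|^2h)$, and $|p|^2-1$ is negligible.

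By (16), its covariance has norm at most
$$\sigma^2\|\Psi_j\|_\infty^2\le CN^{\varepsilon-l_{j+1}}\log^8N.$$
The square of this bound, multiplied by the length of $W_j$, tends to zero. For $j<J$ the product is $N^{-\varepsilon+o(1)}$, and for $j=J$ it is $N^{1+2\varepsilon-2x_J+o(1)}$. Thus (14) provides estimates $\hat e_j$ of
$$e_j=\|\Pi_{W_j}(M_jh)\|^2$$
whose errors tend to zero in probability, uniformly over $\mathcal H$.

We now bound $D(h)$ in terms of the $e_j$. Since $\|h\|\le1$, we can choose a cut $c_j\in[N-2\tau_j,N-\tau_j]$ such that the taps within distance $\max_{i\le j}\deg M_i=o(\tau_j)$ of $c_j$ have energy $o(1)$. Put $c_{J+1}=-N$ and $h^{(j)}=\Pi_{[c_{j+1},c_j)}h$.

The difference $M_jh^{(j)}-\Pi_{[c_{j+1},c_j)}(M_jh)$ depends only on the taps near the two cuts, so its norm is $o(1)$. Hence $\|M_jh^{(j)}\|\le\sqrt{e_j}+o(1)$. Every $M_j$ equals $1+o(1)$ on $\Omega$. The truncation $g=\Pi_{[0,c_0)}h=\sum_jh^{(j)}$ therefore satisfies
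$$\|g1_\Omega\|\le\sum_j\sqrt{e_j}+o(1).$$

Because $|h|\le1$ on the circle,
$$\|g\|^2=\int g\bar h\le\|g1_\Omega\|+\|g\|\sqrt{1-|\Omega|}.$$
It follows that $\|g\|^2\le1-|\Omega|+2\|g1_\Omega\|$. Also $D(h)\le\|g\|^2$, since $2\tau_0\le K$. Consequently
$$U=1-|\Omega|+2\sum_j\sqrt{\max(\hat e_j,0)}+\varepsilon$$
is valid for large $N$. When $h=0$, it is at most $1-|\Omega|+2\varepsilon$ with probability $1-o(1)$.

Let $N\to\infty$ and then $\varepsilon\to0$. The measure $|\Omega|$ tends to
$$\prod_j\Big(1-\frac{2(x_j-x_{j-1})}{x_j}\Big),$$
which tends to $(x_0/x_J)^2$ as the grid is refined. Finally let $x_0\to a$ and $x_J\to1/2$. The case $a=0$ is trivial, and the case $a=1/2$ follows because the floor is nonincreasing in $K$. We have proved the following theorem.

**Theorem 2.** *In the setting of Section 2, if $0\le a\le1/2$ there are inputs with $|u_k|\le1$ and $\rho(u)\le1-4a^2+o(1)$. If $1/2<a<1$, there is such an input that vanishes after time $K$ and gives $\rho(u)\le C\sqrt N/K$ and the two-sided bound (15). With Theorem 1, this proves (1).*

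## 6 Quasi-Stationary and I.I.D. Inputs

The inputs of Section 5 depend on $N$. In [2] the input is one infinite quasi-stationary sequence, and the main example is a Bernoulli sequence. Neither kind of input can give a vanishing floor.

**Theorem 3.** *In the setting of Section 2, let $0\le a<1$.*

1. *For every fixed infinite sequence with $|u_k|\le1$, we have $\limsup_{N\to\infty}\rho(u)>0$.*
2. *If the $u_k$ are independent uniform signs, the floor of the realized input tends to 1 in probability.*

*Proof.* Fix $a<x_1<b<1$.

For the first claim, suppose that $\rho(u)\to0$. Define $I_\infty$ like $I$, using the full power series of $u$. For $t\le n$ the two differ negligibly. Lemma 4 gives
$$I_\infty(n)-I_\infty(100K)=o(\log N).$$
Fix $\beta\in(a/b,1)$. By monotonicity, $I_\infty(t)-I_\infty(t^\beta)=o(\log t)$ as $t\to\infty$. Summing over $t,t^\beta,t^{\beta^2},\dots$ gives $I_\infty(t)=o(\log t)$. Hence $\int X\to0$.

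Apply Lemma 3 with $J=1$ and $\varepsilon=x_1/4$. On $\Omega_1$ we have $\mathcal E_1X\ge x_1/2-\mathcal E_1Y_1\ge x_1/4$. Thus $|\Omega_1|\to0$ and $\rho(u)\to1$, a contradiction.

For the second claim we use the Erdős–Littlewood–Offord inequality [6]. It says that a random signed sum of $k$ real numbers, each of modulus at least one, lies in a given interval of length $s$ with probability at most $C(1+s)/\sqrt k$. The first $n$ terms of $P^{[n]}(e^{i\theta})$ have modulus at least $1/e$. Applying the inequality to their real or imaginary parts gives, for every $\theta$,
$$\Pr\big(|P^{[n]}(e^{i\theta})|\le\sqrt n/\log N\big)\le C/\log N.$$
Therefore $\int(b-X)^+\to0$ in probability. Apply Lemma 3 with $J=1$ and $\varepsilon<b-x_1$. Then
$$|\Omega_1|\le\frac{\int(b-X)^+}{b-x_1-\varepsilon}\to0$$
in probability, which proves the claim. ∎

The second step of the method in [2] is a deterministic calculation for the observed input. Theorem 3 shows that its upper and lower bounds cannot meet for a Bernoulli input if they are to be valid over all of $\mathcal H$. This remains true after discarding $N^{0.99}$ taps. The theorem does not contradict guarantees that fix the system first and then average over the input, such as Theorem 2 of [2], because our hidden systems depend on the realized input.

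## 7 Conclusion

We have found the best upper bound on unmodeled dynamics that one record can support when only the gain of the system is known and the input is given. With the last $K=N^a$ taps excused, the optimum tends to $1-4a^2$ for $a\le1/2$ and is of order $\sqrt N/K$ for $1/2<a<1$. For every $a<1$, a typical Bernoulli input gives asymptotically nothing beyond the prior bound.

The design for $a<1/2$ is asymptotic and is meant to show that the lower bound is exact. We have not determined the rate at $a=1/2$, the case $a=1$, or the effect of choosing the input by feedback.
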